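# The Critical Depth of ML-GAMP in a Linear Gaussian Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ML-GAMP estimator of Zou, Zhang and Yang differs from the earlier ML-AMP by using the newest forward message in each sweep. It was analyzed at fixed depth, and its advantage was reported to grow with the number of layers. We determine, up to a logarithmic factor, how far the depth $L$ can grow with the width $N$ in one explicit model. The model is a linear network with square i.i.d. Gaussian weights, gain $\sqrt2$ per layer, and standard Gaussian input and output noise, and the algorithms use scalar variances. State evolution converges at every depth. With high probability, undamped ML-GAMP converges to the exact posterior mean if $L\le c(N/\log N)^{1/5}$. With probability at least $1-CN^{1/5}/L$, it diverges from almost every initial state. In the same model, ML-AMP converges with high probability for $L\le cN^{1/3}/\log N$, and so does ML-GAMP damped once per sweep by a fixed factor.

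## I. Introduction

### A. Problem Statement and Recap on ML-GAMP

We consider the multi-layer model

$$
x^{(1)}\sim\mathcal N(0,I_N),\qquad x^{(\ell+1)}=\sqrt2\,H_\ell x^{(\ell)}\quad(1\le \ell\le L),\qquad y=x^{(L+1)}+\omega. \tag{1}
$$

The known matrices $H_\ell\in\mathbb R^{N\times N}$ have independent $\mathcal N(0,1/N)$ entries, the noise is $\omega\sim\mathcal N(0,I_N)$, and the input, weights and noise are independent. With $\Phi=2^{L/2}H_L\cdots H_1$, the exact MMSE estimate of the input is

$$
\langle x\rangle=(I+\Phi^\top\Phi)^{-1}\Phi^\top y .
$$

Zou, Zhang and Yang [1] proposed ML-GAMP for multi-layer generalized linear models, which include (1). Its state evolution (SE) has the same fixed points as that of ML-AMP [2]. In the experiments of [1] it is the faster of the two, increasingly so with depth. The optimality claim of [1] is conditional on convergence. Section II-C of [1] reports that deeper networks need more damping and leaves this unexplained.

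Rigorous multi-layer SE [3] keeps the depth and the number of iterations fixed, so it does not settle the matter. For one layer, Rangan *et al.* [4] characterized the convergence of Gaussian GAMP. The failures found there and by Caltagirone *et al.* [5] come from matrices that are not i.i.d. with zero mean. We ask at what depth ML-GAMP fails when every matrix has exactly the distribution it was designed for.

### B. Contributions of This Paper

All results concern model (1) and scalar variances.

1) The critical depth of undamped ML-GAMP is $N^{1/5}$, up to a factor of order $(\log N)^{1/5}$. Below it the algorithm computes $\langle x\rangle$. Above it the iteration has an eigenvalue smaller than $-1$, although SE still converges.

2) ML-AMP converges up to depth of order $N^{1/3}/\log N$. For $N^{1/5}\ll L\ll N^{1/3}/\log N$, using the newest message therefore turns a convergent algorithm into a divergent one. This contrasts with [1] and [5], where more recent messages help.

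3) Damping once per sweep makes ML-GAMP converge throughout this larger range.

The main tool is the diagram expansion of Feldheim and Sodin [6], [7]; see Liu and Zou [8] for extensions. Sodin [7] showed that Hermitian band matrices of size $n$ have an edge transition at bandwidth $n^{5/6}$. For size $NL$ and bandwidth $N$, this is $L\asymp N^{1/5}$. We show that the non-normal ML-GAMP iteration contains such an edge at the eigenvalue $-1$. At other points of the unit circle, and everywhere for ML-AMP, the diagrams responsible for it cancel to leading order. All the diagram estimates we need are proved below.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

## II. ML-GAMP at Growing Depth: Convergence and Divergence

### A. Description of the Algorithms

We specialize Algorithm 2 of [1] to (1), write $A=1/\Sigma$ and $B=R/\Sigma$, and absorb the gain into $Z$, $V$ and $s$. Set $A_{L+1}=V_0=1$, $B_{L+1}=y$ and $Z_0=0$. For $\ell=L,\dots,1$, the backward pass is

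$$
s_\ell=\frac{B_{\ell+1}-A_{\ell+1}Z_\ell}{1+A_{\ell+1}V_\ell},\qquad
A_\ell=\frac{2A_{\ell+1}}{1+A_{\ell+1}V_\ell},\qquad
B_\ell=A_\ell m_\ell+\sqrt2H_\ell^\top s_\ell, \tag{2}
$$

with every variable at time $t$. For $\ell=1,\dots,L$, the forward pass is

$$
\begin{aligned}
m_\ell(t+1)&=\frac{Z_{\ell-1}(t')+V_{\ell-1}(t')B_\ell(t)}{1+A_\ell(t)V_{\ell-1}(t')},\qquad
V_\ell(t+1)=\frac{2V_{\ell-1}(t')}{1+A_\ell(t)V_{\ell-1}(t')},\\
Z_\ell(t+1)&=\sqrt2H_\ell m_\ell(t+1)-V_\ell(t+1)s_\ell(t).
\end{aligned} \tag{3}
$$

**ML-GAMP uses $t'=t+1$, and ML-AMP uses $t'=t$.** The estimate is $m_1(t)$.

The recursion for $(A,V)$ is deterministic and coincides with SE. We allow any initial variances $V_\ell(1)\in(0,2^\ell]$. The remaining *state* is

$$
\xi(t)=(m_\ell(t),s_\ell(t-1))_{\ell\le L}\in\mathbb R^{2NL},
$$

which determines $Z(t)$ by the last line of (3). One sweep has the form $\xi(t+1)=M_t\xi(t)+Q_ty$.

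For $\rho\in(0,1)$, *sweep-damped ML-GAMP* keeps the variance recursion and uses

$$
\xi(t+1)=(1-\rho)\xi(t)+\rho\,\big(M_t\xi(t)+Q_ty\big).
$$

We say that an algorithm *converges* if $m_1(t)\to\langle x\rangle$ for every $y$ and every initialization.

### B. Results of the Analysis

Step 1 below shows that $A_\ell(t),V_\ell(t)\to1$ at every depth. Hence $M_t$ tends to a matrix $M$, which depends on the schedule.

**Theorem 1.** *Consider undamped scalar-variance ML-GAMP in model (1).*

*(a) If $N\ge C$ and $L\le c(N/\log N)^{1/5}$, it converges with probability at least $1-1/N$ over the weights.*

*(b) For all $N$ and $L$, with probability at least $1-CN^{1/5}/L$, the matrix $M$ has a real eigenvalue smaller than $-1$, and $m_1(t)$ is unbounded in both of the following cases:*

- *for any $y$ and any initial variances, whenever $\xi(1)$ lies outside a proper affine subspace;*
- *for $V_\ell(1)\equiv1$ and any fixed $\xi(1)$, whenever $y$ lies outside a proper affine subspace.*

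**Theorem 2.** *Consider model (1) with scalar variances, and fix $\rho\in(0,1)$. There are $c_\rho,C_\rho>0$ such that, if $N\ge C_\rho$ and $L\le c_\rho N^{1/3}/\log N$, then ML-AMP and sweep-damped ML-GAMP both converge with probability at least $1-1/N$.*

<u>Remark 1</u>: Given the weights, $y$ has a density. The second case of Theorem 1(b) therefore gives almost sure divergence from the zero state with unit variances.

<u>Remark 2</u>: The SE fixed point predicts an MSE of $V_1/2=1/2$, and this remains the true limiting MMSE in the divergent regime. Indeed, the $(2/L)$-th powers of the singular values of $H_L\cdots H_1$ become uniform on $[0,1]$ when $N,L\to\infty$ at any relative rate [9]. Hence $N^{-1}\operatorname{tr}(I+\Phi^\top\Phi)^{-1}\to1/2$ in probability.

### C. Derivation Details

The proofs take four steps. They use one proposition, stated in Step 2 and proved in Section III. We assume that every $H_\ell$ is invertible, which holds almost surely.

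**<u>Step 1</u>: Reduce the problem to the spectrum of $M$.**

Under either schedule, $V(t)\mapsto V(t+1)$ is a continuous increasing map of the box $\prod_\ell[0,2^\ell]$ into itself. At a fixed point put $\chi_\ell=A_{\ell+1}V_\ell$. Equations (2) and (3) give

$$
\frac{2\chi_\ell}{1+\chi_\ell}=A_\ell V_\ell=\frac{2\chi_{\ell-1}}{1+\chi_{\ell-1}} .
$$

So all $\chi_\ell$ equal one number $\chi$, and $\chi=V_L=(2/(1+\chi))^L$. This forces $\chi=1$ and $A_\ell=V_\ell=1$. The orbits of the lowest and highest corners of the box are monotone, so they converge to this point, and they enclose every other orbit.

Define $\xi^*$ by

$$
m_1^*=\langle x\rangle,\qquad m^*_{\ell+1}=\sqrt2H_\ell m^*_\ell,\qquad s_L^*=y-\Phi\langle x\rangle,\qquad s^*_{\ell-1}=\sqrt2H_\ell^\top s^*_\ell .
$$

Then $m_1^*=\sqrt2H_1^\top s_1^*$. Substitution shows that every sweep fixes $\xi^*$, whatever the variances. Thus

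$$
\xi(t+1)-\xi^*=M_t\big(\xi(t)-\xi^*\big).
$$

If $M$ has spectral radius below one, the $M_t$ are eventually uniform contractions in a common norm, and the algorithm converges. The damped algorithm is treated in the same way, with $(1-\rho)I+\rho M$.

Now suppose that the ML-GAMP matrix $M$ has an eigenvalue $z<-1$. We derive both cases of Theorem 1(b). Since $B_1(t)=(1+A_1(t))m_1(t+1)$, equations (2) and (3) can be solved successively in the order

$$
m_1,\ B_1,\ s_1,\ Z_1,\ B_2,\ m_2,\ s_2,\ Z_2,\ \dots,\ B_{L+1}. \tag{4}
$$

A bounded $m_1(t)$ therefore forces a bounded state, and it suffices to show that the state is unbounded.

For the first case, split the space into the invariant subspaces of $M$ for eigenvalues of modulus $>1$ and $\le1$. Choose norms in which $M$ expands the first by at least $\theta_1$ and the second by at most $\theta_2$, where $1<\theta_2<\theta_1$. For large $t$, $M_t$ preserves the cone where the first component has the larger norm, and it expands that component there by at least $\theta_2$.

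Each $M_t$ is also invertible. It is a composition of block updates, each of which multiplies the old block by a number $AV/(1+AV)>0$ and adds a function of the other blocks. Hence some initial error grows without bound, and the errors with bounded orbits form a proper subspace.

In the second case $M_t=M$ and $Q_t=Q$ for all $t$. A pair $(\xi,y)$ with $z\xi=M\xi+Qy$ gives a solution of (2) and (3) in which all messages and the input are proportional to $z^t$. By (4), it is determined by $m_1$. So the map $(\xi,y)\mapsto(z-M)\xi-Qy$ has a kernel of dimension at most $N$, and it is onto.

A left eigenvector $\varphi$ for $z$ therefore satisfies $\varphi^\top Q\ne0$. The sequence $\varphi^\top\xi(t)$ is bounded only if $\varphi^\top Qy=(1-z)\varphi^\top\xi(1)$, which confines $y$ to a hyperplane.

**<u>Step 2</u>: Write the eigenvalue equations in a common form.**

Give each *node* $j\in\{1,\dots,L+1\}$ two *ports* $(j,\sigma)$, $\sigma=\pm1$, each carrying $N$ coordinates. The *partner* of $(j,\sigma)$ is $(j+\sigma,-\sigma)$. The ports $(1,-)$ and $(L+1,+)$ have no partner.

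Put $n=N(L+1)$. Let $W$ be the symmetric $2n\times2n$ matrix whose only nonzero blocks are $H_\ell$ in position $((\ell+1,-),(\ell,+))$ and their transposes.

A complex symmetric $2\times2$ matrix $G$, indexed in the order $(+,-)$, acts on the two ports of every node. Let $S(G)$ be the diagonal matrix equal to $G(-\sigma,-\sigma)$ on a port $(j,\sigma)$ that has a partner, and to zero on the other two ports. This is the Onsager term. We study the equations

$$
w=Gv,\qquad v=(W-S(G))w \tag{5}
$$

for the matrices

$$
G_{a,b}=\frac1{\sqrt2}\begin{pmatrix}a&b\\ b&-a\end{pmatrix},\qquad
J_\eta=\frac1{\sqrt2}\begin{pmatrix}\eta&1\\1&\eta\end{pmatrix},\qquad J=J_1 .
$$

An eigenvector of $M$ with eigenvalue $z=\zeta^{-2}$ is a nonzero solution of

$$
\begin{aligned}
2s_\ell&=B_{\ell+1}-Z_\ell,& B_\ell&=m_\ell+\sqrt2H_\ell^\top s_\ell,\\
2m_\ell&=\zeta^2B_\ell+\lambda Z_{\ell-1},& Z_\ell&=\sqrt2H_\ell m_\ell-\zeta^2s_\ell,
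\end{aligned} \tag{6}
$$

with $B_{L+1}=Z_0=0$. Here $\lambda=1$ for ML-GAMP and $\lambda=\zeta^2$ for ML-AMP. Each of the following substitutions turns (6) into (5).

| Case | $G$ | $w(j,+)$ | $w(j,-)$ | $\sqrt2\,v(j,+)$ | $\sqrt2\,v(j,-)$ |
|---|---|---|---|---|---|
| ML-GAMP | $G_{\zeta,1}$ | $m_j$ | $\zeta s_{j-1}$ | $\zeta B_j$ | $Z_{j-1}$ |
| ML-AMP | $G_{\zeta,\zeta}$ | $\zeta^{-j}m_j$ | $\zeta^{2-j}s_{j-1}$ | $\zeta^{1-j}B_j$ | $\zeta^{1-j}Z_{j-1}$ |
| ML-GAMP, $z=-\eta^{-2}$ | $J_\eta$ | $m_j$ | $-\eta s_{j-1}$ | $-\eta B_j$ | $Z_{j-1}$ |

On the two ports without partners, $v=0$ and $w$ is defined by $w=Gv$. Those entries of $w$ enter no other equation, so nonzero solutions of (5) and (6) correspond to each other.

Define the Onsager-corrected products $X_k=X_k(G)$ by

$$
X_{-1}=0,\qquad X_0=G,\qquad X_{k+1}=GWX_k-GS(G)X_{k-1}. \tag{7}
$$

The matrix $X_k$ is homogeneous of degree $k+1$ in $G$. Put $\tau_k=\operatorname{tr}X_k(J)/\sqrt2$, so that $\tau_0=n$.

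**Proposition 1.** *Let $k\ge1$, $|a|,|b|\le1$ and $\Psi(k)=\exp(Ck^{5/3}N^{-2/3})$.*

*(i) $\mathbb E\|X_k(G_{a,b})\|_F^2\le Cnk\,e^{-ck/L^2}\,\Psi(k)$.*

*(ii) If $|a^2+b^2|\ge\delta>0$, then*

$$
\mathbb E\|X_k(G_{a,b})\|_F^2\le C_\delta\, nk\,e^{-ck/L^2}\exp\big(C_\delta k^3N^{-2}\log^4(2k)\big).
$$

*(iii) All means and covariances of the $\tau_l$ are nonnegative, and*

$$
\sum_{l=1}^k\mathbb E\tau_{2l}\le \frac{Cn}{k}\Psi(k),\qquad
\sum_{l,l'=1}^k\operatorname{Cov}(\tau_{2l},\tau_{2l'})\le Cnk\,\Psi(k).
$$

*(iv) If $k\ge C$ and $L\ge C\sqrt k$, then $\sum_{k/2\le l\le k}\mathbb E\tau_{2l}\ge cnk^4/N^2$.*

**<u>Step 3</u>: Prove Theorem 1(a) and Theorem 2.**

If $w\ne0$ solves (5), induction with (7) gives $w=X_kv-X_{k-1}S(G)w$ for all $k\ge0$. By the standard Gaussian norm bound, $\|W\|=\max_\ell\|H_\ell\|\le3$ except with probability $Le^{-N/2}$. On this event, an eigenvalue $z=\zeta^{-2}$ with $|z|\ge1$ forces

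$$
1\le4\|X_k\|_F+\|X_{k-1}\|_F \tag{8}
$$

for the corresponding matrix $G_{\zeta,1}$ or $G_{\zeta,\zeta}$.

Take $k=\lceil C_1L^2\log N\rceil$ with $C_1$ large, and then take the constants in the depth conditions small. The condition of Theorem 1(a) gives $\Psi(k)\le N$. The condition of Theorem 2 makes the last factor in (ii) at most $N$. In either case $k\le N$, and for large $N$ the relevant bound is at most $N^{-10}$ at both indices $k$ and $k-1$.

For ML-AMP we have $X_k(G_{\zeta,\zeta})=\zeta^{k+1}X_k(G_{1,1})$. Part (ii) and Markov's inequality therefore exclude (8) for all $|\zeta|\le1$ at once.

For ML-GAMP, let $\mathcal D$ be the closed unit disk in Theorem 1(a), and let $\mathcal D=\{|\zeta|\le1:|1+\zeta^2|\ge2\delta\}$ in Theorem 2. With $R=1+1/k$,

$$
X_k(G_{\zeta,1})=R^{k+1}X_k(G_{\zeta/R,\,1/R}).
$$

So for large $N$, part (i), respectively (ii), applies on the $1/k$-neighborhood of $\mathcal D$ at the cost of a constant factor. The entries of $X_k(G_{\zeta,1})$ are polynomials in $\zeta$. The sub-mean-value inequality on disks of radius $1/k$ gives

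$$
\mathbb E\sup_{\zeta\in\mathcal D}\|X_k(G_{\zeta,1})\|_F^2\le Ck^2N^{-10},
$$

and likewise for $k-1$. This excludes (8) on $\mathcal D$, except with probability $CN^{-8}$, and proves Theorem 1(a).

In the range of Theorem 2, it shows that every eigenvalue of the ML-GAMP matrix satisfies $|z|<1$ or $|1+1/z|<2\delta$. Since $|1-2\rho|<1$, a small $\delta=\delta(\rho)$ gives $|1-\rho+\rho z|<1$ in both cases. Theorem 2 follows.

**<u>Step 4</u>: Prove Theorem 1(b).**

Let $T$ be the symmetric $n\times n$ block tridiagonal matrix with zero diagonal blocks and with $H_\ell/\sqrt2$ in position $(\ell+1,\ell)$. Let $D$ be diagonal, equal to $1/2$ on nodes $1$ and $L+1$ and to $1$ elsewhere. The matrix $I+D-T$ plays the role that the Bethe Hessian [10] plays for a graph.

*If $I+D-T$ has a negative eigenvalue, then $M$ has an eigenvalue below $-1$.* To see this, let $\iota:\mathbb R^n\to\mathbb R^{2n}$ copy a vector to both ports of each node, with factor $1/\sqrt2$. Then

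$$
\iota^\top W\iota=T/\sqrt2,\qquad \iota^\top S(J_\eta)\iota=\eta D/\sqrt2,\qquad J=\sqrt2\,\iota\iota^\top . \tag{9}
$$

For $0\le\eta<1$ consider the real symmetric matrix $\Lambda(\eta)=J_\eta^{-1}+S(J_\eta)-W$. The matrix $\Lambda(0)$ couples only ports of opposite signs, through an invertible block triangular matrix. It is thus nonsingular with exactly $n$ negative eigenvalues.

As $\eta\uparrow1$, we have $\iota^\top\Lambda(\eta)\iota\to(I+D-T)/\sqrt2$. On the $n$-dimensional kernel of $\iota^\top$, the matrix $J_\eta^{-1}$ equals $-\sqrt2/(1-\eta)$, which tends to $-\infty$. All other terms stay bounded. So $\Lambda(\eta)$ eventually has at least $n+1$ negative eigenvalues, and it is singular at some $\eta\in(0,1)$. By Step 2, $-\eta^{-2}$ is an eigenvalue of $M$.

It remains to prove

$$
\Pr(I+D-T\succeq0)\le CN^{1/5}/L. \tag{10}
$$

By (7) and (9), $X_k(J)=\sqrt2\,\iota Y_k\iota^\top$, where $Y_{-1}=0$, $Y_0=I$ and $Y_{k+1}=TY_k-DY_{k-1}$. Near $\zeta=0$ we therefore have

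$$
f(\zeta):=\sum_{k\ge0}\tau_k\zeta^{k+1}=\operatorname{tr}\,(\zeta^{-1}I+\zeta D-T)^{-1}.
$$

Suppose $I+D-T\succeq0$. Changing signs on alternate nodes gives $I+D+T\succeq0$ as well. For $0<\zeta<1$ we have $\zeta^{-1}I+\zeta D\succ I+D$, so $f$ has no pole in $(-1,1)$. In the upper half of the unit disk, the inverted matrix has imaginary part $(\operatorname{Im}\zeta)(D-|\zeta|^{-2}I)\prec0$. Hence $f$ is analytic in the disk, and $\operatorname{Im}f$ has the sign of $\operatorname{Im}\zeta$.

Robertson's theorem [11] states that every such function with $f(0)=0$ equals $\int_{-1}^1\zeta(1-2x\zeta+\zeta^2)^{-1}\,\mu(\mathrm dx)$ for a finite positive measure $\mu$. Thus $\tau_k=\int U_k\,\mathrm d\mu$, where $U_k(\cos\theta)=\sin((k+1)\theta)/\sin\theta$.

Following [6], [7], we test against fourth powers of these polynomials. The identities $U_{k-1}^2=\sum_{i<k}U_{2i}$ and $U_{2i}U_{2j}=\sum_{l=|i-j|}^{i+j}U_{2l}$ give

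$$
U_{k-1}^4=\sum_{l=0}^{2k-2}c_k(l)\,U_{2l},\qquad c_k(l)=\#\{0\le i,j<k:\ |i-j|\le l\le i+j\}.
$$

We have $c_k(0)=k$ and $c_k(l)\le k^2$. For even $k$ and $k/2\le l\le k$, we also have $c_k(l)\ge k^2/4$.

Define $\Xi_k=\sum_lc_k(l)\tau_{2l}$ for every realization of the weights. Choose an even $k_0\in[N^{2/5},3N^{2/5}]$ and a large integer constant $\kappa$, and put

$$
\Delta=\Xi_{\kappa k_0}-\kappa^4\,\Xi_{k_0}.
$$

Since $|\sin\kappa\theta|\le\kappa|\sin\theta|$, the event in (10) implies $\Delta\le0$.

We may assume $L\ge C\sqrt{\kappa k_0}$, since otherwise (10) is trivial. Parts (iii) and (iv) give

$$
\mathbb E\,\Xi_{k_0}\le Cnk_0,\qquad \mathbb E\,\Xi_{\kappa k_0}\ge cn(\kappa k_0)^6/N^2\ge c\kappa^6nk_0,
$$

with constants independent of $\kappa$. Fix $\kappa$ so large that $\mathbb E\Delta\ge nk_0$. Part (iii) then gives $\operatorname{Var}\Delta\le Cnk_0^5$. By Chebyshev's inequality,

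$$
\Pr(\Delta\le0)\le Ck_0^3/n\le CN^{1/5}/L .
$$

This proves (10), and Step 1 completes the proof of Theorem 1(b). ∎

## III. Onsager-Corrected Products: Moment Analysis

This section proves Proposition 1. The first part estimates a random walk across the layers, and the second part sums the diagrams.

### A. A Random Walk Estimate

Matrices in this subsection are indexed by the $2(L+1)$ ports. Let $F$ have entry one at partner ports and zero elsewhere. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $(1,1)$ and $(1,-1)$ at each node.

Write $|K|_{\max}$ for the largest absolute entry of $K$, and $\|K\|_*$ for its largest absolute row or column sum. The latter norm is submultiplicative, and $|KK'K''|_{\max}\le\|K\|_*|K'|_{\max}\|K''\|_*$.

**Lemma 1.** *Let $P=\alpha\Pi_0+\beta\Pi_1$, where $|\alpha\pm\beta|\le1$ and $|\alpha|\ge\delta/2$. For $r\ge1$ put $K_r=F(PF)^{r-1}$. Then, for $\epsilon,\epsilon'\in\{0,1\}$,*

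$$
\|\Pi_\epsilon K_r\Pi_{\epsilon'}\|_*+\sqrt r\,|\Pi_\epsilon K_r\Pi_{\epsilon'}|_{\max}\le C_\delta\,r^{-(\epsilon+\epsilon')/2}e^{-cr/L^2}.
$$

*Proof.* Write $K_r^0$ for the kernel with $P=\Pi_0$. Let $p_r$ be the transition kernel of simple random walk killed at $0$ and $L+2$. For $r\ge2$,

$$
K^0_r\big((j,\sigma),(j',\sigma')\big)=\tfrac12\,p_{r-2}(j+\sigma,j'+\sigma'). \tag{11}
$$

The sine expansion of $p_r$ gives

$$
p_r(j,j')\le\frac2{L+2}\sum_{i=1}^{L+1}\Big|\cos\frac{\pi i}{L+2}\Big|^r\le Cr^{-1/2}e^{-cr/L^2}.
$$

We bound its row sums by $1$ if $r\le L^2$, and by $L+1$ times the largest entry otherwise. Since $|K_r|\le K_r^0$ entrywise,

$$
\|K_r\|_*+\sqrt r\,|K_r|_{\max}\le Ce^{-cr/L^2}. \tag{12}
$$

Next we show that $u_r:=\|\Pi_1K_r\|_*\le C_\delta r^{-1/2}$. Let $q_r$ be the law of the walk on $\mathbb Z$ after $r$ steps. The reflection principle gives

$$
p_r(j,j')=\sum_{i\in\mathbb Z}\big[q_r(j-j'+2i(L+2))-q_r(j+j'+2i(L+2))\big].
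$$

By unimodality, $\sum_i|q_r(i+2)-q_r(i)|=2\max q_r\le C(r+1)^{-1/2}$. So (11) yields $\|\Pi_1K_r^0\|_*\le Cr^{-1/2}$. Splitting the symmetric kernel $K_r^0$ into two halves then gives $\|\Pi_1K^0_r\Pi_1\|_*\le C/r$.

Expand $K_r$ according to the first factor $\beta\Pi_1$:

$$
K_r=\alpha^{r-1}K_r^0+\beta\sum_{i=1}^{r-1}\alpha^{i-1}K_i^0\,\Pi_1K_{r-i}.
$$

This gives

$$
u_r\le Cr^{-1/2}+C|\beta|\sum_{i=1}^{r-1}\frac{|\alpha|^{i-1}}{i}\,u_{r-i}.
$$

Since $|\alpha|^2+|\beta|^2\le1$, splitting at $i=r/2$ shows, for $\beta\neq0$, that

$$
\sum_{i=1}^{r-1}\frac{|\alpha|^{i-1}}{i\sqrt{r-i}}\le Cr^{-1/2}\log\frac2{|\beta|}.
$$

Induction therefore proves the bound on $u_r$ when $|\beta|$ is below a small absolute constant.

Otherwise the spectral norm of $P$ is $\max(|\alpha|,|\beta|)\le1-c_\delta$. Each row and column of $K_r$ has $O(r)$ nonzero entries, so $u_r$ decays exponentially.

Finally, for $r\ge3$ write $K_r=K_{r_1}PK_{r_2}PK_{r_3}$ with nearly equal $r_i$. Apply (12) to the middle factor. To each outer factor apply (12) or the bound on $u_{r_i}$, using that $K_{r_i}$ is symmetric. The cases $r\le2$ are immediate. ∎

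### B. Derivation Details

**<u>Step 1</u>: Expand by Wick's formula.**

By (7), $X_k$ is obtained from the word $GWG\cdots WG$ with $k$ letters $W$ as follows. Choose any set of disjoint pairs of adjacent letters, replace each chosen $WGW$ by $-S(G)$, and sum over all choices.

The covariance of two entries of $W$ has two terms, in which their indices agree in the same or in the reverse order. Each term is $1/N$ if the two ports are partners, and zero otherwise. Wick's formula is thus a sum over *gluings*: pairings of the letters, with one of the two orders chosen for each pair.

Call a pair a *fold* if its letters are adjacent within one factor $X_k$ or $X_k^*$ and the order is reversed. Contracting a fold turns $WGW$ into exactly $S(G)$. In an expectation of corrected products, a gluing with $i$ folds therefore has coefficient $(1-1)^i$. Only gluings without folds remain.

Draw each trace as a polygon whose sides are the letters and whose corners carry the matrices between them. *Mark* the corners where the ends of corrected products meet. The three quantities we need are as follows.

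- $\mathbb E\operatorname{tr}X_k$ has one polygon and $\nu=1$ marked corner.
- $\mathbb E\operatorname{tr}X_kX_k^*$ has one polygon and $\nu=2$ marked corners.
- A covariance of two traces has two polygons and $\nu=2$, and only connected gluings contribute.

Unmarked corners carry $G$ or $\bar G$, and marked corners carry a product of two of these. All corner entries have modulus at most one.

Gluing the sides produces a connected graph, possibly with loops and multiple edges. Let $g$ be its number of edges minus its number of vertices, plus one. Each vertex carries a node and a coordinate in $\{1,\dots,N\}$. Each half-edge carries a sign, which selects a port of that node, and each edge carries a factor $F/N$. Summing over the coordinates leaves the factor $N^{1-g}$.

For $G=J$ all weights are nonnegative, which proves the first assertion of (iii). These weights also dominate in modulus those for $G_{a,b}$, so it suffices to prove (i) for $J$.

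**<u>Step 2</u>: Reduce each gluing to a scheme.**

Call a vertex marked if it contains a marked corner. An unmarked vertex of degree one would be a fold, so there is none. Suppress all unmarked vertices of degree two. The resulting glued graph is the *scheme*. Together with the lengths $r_e\ge1$ of its edges, it determines the gluing.

A suppressed vertex contributes the entrywise product $P$ of its two corner matrices. Along an edge of the scheme, each of the two glued strands stays within one corrected product, so $P$ is constant. The edge therefore contributes the kernel $K_{r_e}$ of Lemma 1.

For $G=J$ we have $P=\Pi_0$. For $G=G_{a,b}$, the diagonal and off-diagonal entries of $2P$ are $(a^2,b^2)$, their conjugates, or $(|a|^2,|b|^2)$. Under the hypothesis of (ii), Lemma 1 applies to all three.

Suppose the scheme has $E$ edges, $d_0\le\nu$ marked vertices, $d_3$ unmarked vertices of degree three, and $d_4$ other vertices. Then

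$$
E=d_0+d_3+d_4+g-1,\qquad d_3+2d_4-d_0\le2g-2,
$$

where the inequality comes from summing the degrees. Consequently

$$
E\le3g+2\nu-3,\qquad E-d_3/2\le2g+1,\qquad d_3\le2g. \tag{13}
$$

There are at most $C^{g+1}g!$ schemes with a given $g$. Indeed, cutting the $g$ edges outside a spanning tree gives a plane tree with at most $4g+1$ edges. There are at most $C^{g+1}$ choices for this tree, for the leaves that are cut ends, and for the positions and directions of the marked corners. The cut ends can be rejoined, with or without a twist, in $2^g(2g-1)!!\le4^gg!$ ways.

**<u>Step 3</u>: Prove (i) and (iii).**

Fix a scheme, its lengths and a spanning tree. There are $4^E$ choices of signs. Bound the $g$ edges outside the tree by $|\cdot|_{\max}$, and sum over the nodes along the tree using $\|\cdot\|_*$. The root has $L+1$ possible nodes. By (12), the weight is at most

$$
C^{g+1}nN^{-g}\exp\Big(-\frac c{L^2}\sum_er_e\Big)\prod_er_e^{\gamma_e-1}, \tag{14}
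$$

where $\gamma_e=1$ on the tree and $\gamma_e=1/2$ outside it. By (13), $\sum_e\gamma_e\le5g/2+2\nu-3$.

Consider gluings with $\sum_er_e\le k$. Then $g\le k$, so $h:=2k/(g+1)\ge1$. We sum over the lengths using

$$
\mathbb 1\Big\{\sum_er_e\le k\Big\}\le e^{(g+1)/2}\prod_ee^{-r_e/h},\qquad
\sum_{r\ge1}r^{\gamma-1}e^{-r/h}\le\begin{cases}Ch^\gamma,&\gamma\in\{\frac12,1\},\\ C\log(2k),&\gamma=0.\end{cases} \tag{15}
$$

Leave aside the exponential factor in (14). Since $g!\le(g+1)^g$, the total weight is at most

$$
n\sum_gC^{g+1}g!\,N^{-g}h^{5g/2+2\nu-3}
\le Cnk^{2\nu-3}\sum_{g\ge0}\frac{(Ck^{5/2}/N)^g}{(g!)^{3/2}}
\le Cnk^{2\nu-3}\Psi(k).
$$

The last step uses $\sum_g x^g/(g!)^{3/2}\le\big(\sum_g x^{2g/3}/g!\big)^{3/2}$.

Taking $\nu=1$ bounds the means in (iii). Taking $\nu=2$, with $2k$ in place of $k$, bounds the covariances. In (i) we have $\nu=2$ and $\sum_er_e=k$ exactly, so the factor $e^{-ck/L^2}$ is retained.

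**<u>Step 4</u>: Prove (ii).**

The matrix $G=G_{a,b}$ has trace zero, and $G^2$ is a multiple of the identity. The same holds for $\bar G$. Among three cyclically ordered matrices from $\{G,\bar G\}$, two neighbors are equal. Hence

$$
\operatorname{tr}(G'G''G''')=0\qquad\text{for all }G',G'',G'''\in\{G,\bar G\}. \tag{16}
$$

Insert $I=\Pi_0+\Pi_1$ at each half-edge of the scheme, which gives $4^E$ terms. Suppose that all three half-edges at an unmarked vertex of degree three receive $\Pi_0$. The edge kernels then do not depend on those three signs. Summing over them gives the trace (16), so the term vanishes.

In every remaining term, *select* one half-edge carrying $\Pi_1$ at each of these $d_3$ vertices. No vertex has two selected half-edges, so the edges with both ends selected form a matching without loops. Extend this matching to a spanning tree.

Repeat Step 3 with this tree, using Lemma 1 to gain a factor $r_e^{-1/2}$ for each selected half-edge. We obtain (14), with $C$ depending on $\delta$ and with

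$$
\gamma_e=1-\tfrac12\,\#\{\text{selected ends of }e\}-\tfrac12\,\mathbb 1\{e\text{ is outside the tree}\}.
$$

The choice of tree ensures that $\gamma_e\ge0$. By (13),

$$
\sum_e\gamma_e=E-\frac{d_3}2-\frac g2\le\frac{3g}2+1,
$$

and at most $d_3\le2g$ edges have $\gamma_e=0$. Summing with (15) gives

$$
\mathbb E\|X_k\|_F^2\le C_\delta nk\,e^{-ck/L^2}\sum_{g\ge0}\frac{\big(C_\delta k^{3/2}\log^2(2k)/N\big)^g}{\sqrt{g!}} .
$$

By the Cauchy–Schwarz inequality, $\sum_gx^g/\sqrt{g!}\le\sqrt2\,e^{x^2}$. This proves (ii).

For ML-GAMP, $a^2+b^2=1+1/z$. The hypothesis of (ii) thus fails exactly near $z=-1$, where Theorem 1(b) finds the instability.

**<u>Step 5</u>: Prove (iv).**

Since all weights are nonnegative, we may keep a single scheme. Take the one with boundary word

$$
e_0\;e_1f_1f_1e_1^{-1}\;e_2f_2f_2e_2^{-1}\;e_0^{-1}.
$$

It has a central vertex, joined by $e_0$ to the marked leaf and by $e_1,e_2$ to two vertices that carry the loops $f_1,f_2$. Thus $g=2$ and $E=5$.

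Give all five edges lengths in $[k/10,k/5]$, with even lengths on the loops. There are at least $ck^5$ choices. Each is a different gluing without folds, and it contributes to some $\mathbb E\tau_{2l}$ with $k/2\le l\le k$.

The corner entries of $J$ and $J^2$ do not depend on the signs. By (11), summing $K^0_r$ over its two signs gives $2p_r$. So each of these gluings has weight at least

$$
\frac cN\sum_{j,j_0,j_1,j_2}p_{r_{e_0}}(j,j_0)\prod_{i=1}^2p_{r_{e_i}}(j,j_i)\,p_{r_{f_i}}(j_i,j_i).
$$

Restrict $j$ to the nodes farther than $5\sqrt k$ from both ends. There are at least $L/2$ of them. Restrict each $j_i$ to lie within $2\sqrt k$ of $j$.

By Kolmogorov's inequality, a walk of at most $k$ steps stays within $2\sqrt k$ of its start with probability at least $3/4$. Each of the three non-loop edges therefore has total mass at least $3/4$. For a loop of length $2r\le k$, the Cauchy–Schwarz inequality gives

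$$
p_{2r}(j_i,j_i)=\sum_{j'}p_r(j_i,j')^2\ge\frac{(3/4)^2}{4\sqrt k+1}.
$$

Each gluing thus has weight at least $cL/(Nk)$. Their total is at least $cLk^4/N\ge c'nk^4/N^2$. This proves (iv) and completes the proof of Proposition 1. ∎

## IV. Conclusions

In the linear Gaussian network (1), scalar-variance ML-GAMP converges without damping up to depth of order $(N/\log N)^{1/5}$, and it diverges from almost every initial state when $L\gg N^{1/5}$. Both statements hold with high probability. Since SE converges at every depth, no convergence theorem for undamped ML-GAMP that assumes only i.i.d. Gaussian weights and a convergent SE can reach depths $L\gg N^{1/5}$. In this model, using the older forward message or damping once per sweep extends convergence to depth of order $N^{1/3}/\log N$.

We have not shown that the exponent $1/3$ is sharp. Other gains and noise levels, nonlinear layers, vector variances, and the layer-wise damping of [1] are not covered.
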